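# How hard is it to count independent sets in a random graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Grinberg showed that an adversary who plants an independent set in a sparse random graph can make it NP-hard to find an independent set of the planted size. They expressed the hope of proving hardness for inputs that are entirely random. We remove the adversary, at the price of asking for the *number* of independent sets. For every constant $d>1$ there is $c>0$ such that no polynomial time algorithm computes this number exactly for $G(n,d/n)$ with probability $n^{-c}$, unless #P (and hence NP) has polynomial size circuits. For $d\le 1$ the problem is almost surely solvable in polynomial time. Thus, under non-uniform reductions, exact counting in the random graph becomes as hard as in the worst case precisely when the giant component appears. The proof does not need decay of correlations, which is why it applies to every $d>1$.

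## 1 Introduction

Many problems on random graphs are believed to be hard, but this belief can rarely be derived from a worst case assumption. We give such a derivation for counting independent sets in the sparse Erdős–Rényi graph. The input has no weights and no planted structure, and no part of it is chosen by an adversary.

### 1.1 The adversarial planted model

In the model of Feige and Grinberg [FG20], an adversary inspects $G\sim G(n,p)$, selects $k$ vertices, and deletes the edges among them. For $p=n^{\delta-1}$ and a wide range of $k$, finding an independent set of size $k$ in the resulting graph is NP-hard.

Their proof builds on [DF16] and has two parts. First, a small worst case instance can be inserted into $G(n,p)$ without noticeably changing the distribution. Second, the planted set is placed so that every solution must solve this instance. Only the second part needs an adversary. Without one, the hard instance is still present, but nothing forces an algorithm to deal with it.

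Feige and Grinberg name NP-hardness for purely random models as a long term goal. For problems in NP there is a known obstacle: a non-adaptive reduction from an NP-complete problem to a distributional problem in NP implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [BT06]. The obstacle does not apply to counting.

### 1.2 The purely random counting problem

Let $Z(G)$ be the number of independent sets of $G$. Given $G\sim G(n,p)$, with $p=d/n$ and $d$ constant, the goal is to output $Z(G)$.

Every subgraph of $G$ affects $Z(G)$. The difficulty is to isolate the effect of one small subgraph that is joined to the rest of $G$ by many edges. We cannot delete these edges, because the resulting graph would no longer look random.

### 1.3 Our results

Statements about algorithms refer to all sufficiently large $n$. *Almost surely* means with probability tending to 1.

**Theorem 1.1.** *For every constant $d>1$ there is $c>0$ for which the following holds. Suppose that polynomial size circuits compute $Z(G)$ with probability at least $n^{-c}$ over $G\sim G(n,d/n)$. Then every function in #P has polynomial size circuits. In particular, $\mathrm{NP}\subseteq \mathrm{P/poly}$.*

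The theorem covers randomized polynomial time algorithms, since their coins can be fixed. Its conclusion implies that small circuits compute $Z$ on all graphs. So for polynomial size circuits, the average case and the worst case are equivalent. The condition on $d$ cannot be relaxed.

**Proposition 1.2.** *For $d\le 1$, a polynomial time algorithm almost surely computes $Z(G)$ for $G\sim G(n,d/n)$.*

*Proof.* For $d=1$, the largest cycle rank of a component is bounded in probability [LPW94]. By monotonicity the same holds for $d<1$. Hence almost surely each component becomes a forest after removing at most $\log n$ vertices, one for each edge outside a spanning tree. Enumerate the states of these vertices and use dynamic programming on the forest. ∎

### 1.4 Related work

Worst case to average case reductions for #P go back to Lipton's result on the permanent over large fields [Lip91]. It was extended to inverse polynomial success probability in [CPS99]. Gamarnik and Kızıldağ [GK21] proved a result of this type for the Sherrington–Kirkpatrick partition function. These reductions move the numerical entries of the input along a low degree curve, so each entry needs many possible values. An unweighted graph has no such entries.

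For unweighted Erdős–Rényi graphs, fine grained reductions are known for counting small cliques [BBB19] and other small subgraphs [DLV20]. Their overhead is exponential in the size of the subgraph. Venkatesan and Levin [VL88] designed a coloring problem on random digraphs that is complete for distributional NP, so its hardness rests on an average case assumption. We know of no published hardness result for $Z(G(n,d/n))$ under a worst case assumption.

Approximate counting behaves differently. For $d<e$ there is almost surely an FPTAS for $Z(G(n,d/n))$, based on strong spatial mixing [SSSY17]. Spatial mixing fails on regular trees of degree at least 6, and from that degree on approximation is hard in the worst case [Sly10]. Theorem 1.1 holds on both sides of this transition.

The sources of our techniques are credited in Section 2.

## 2 Overview of the proofs

This section states five lemmas and explains how they fit together. Full proofs are in the appendix. Logarithms are in base 2, and the distance between distributions is total variation distance. For real vertex weights $\lambda$, let
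$$Z(G,\lambda)=\sum_{I\text{ independent}}\ \prod_{v\in I}\lambda_v,$$
where unspecified weights equal 1.

### 2.1 Hiding a network

A *marked graph* $H$ has *open* and *closed* vertices. To sample from $G_H(n,p)$, place $H$ on uniformly random vertices of $[n]$. Then add every remaining pair that contains no closed vertex as an edge, independently with probability $p$.

For an integer $m$, define a graph $U$ as follows. Take the vertices $(i,j)$ for distinct $i,j\in[m]$. For each $i$, join the vertices $(i,\cdot)$ in a path. Also join $(i,j)$ to $(j,i)$. Finally, subdivide every edge into a path of $m$ edges. The graph $U$ has maximum degree 3 and at most $2m^3$ edges, which we orient arbitrarily.

A *$(g,L,m)$-network* is obtained from $U$ by two replacements. Each vertex becomes a tree of at most $g$ closed vertices, called a *hub*. Each edge becomes a path of $L$ edges between the two hubs, called a *leg*, whose interior vertices are open.

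**Lemma 2.1.** *For every $d>1$ and $\Delta$ there is $c_1\ge1$ for which the following holds. Let $1\le g\le g'$. Let $H$ be a marked graph with maximum degree at most $\Delta$ and at most $2^{g'}$ vertices. Suppose that $H$ is the disjoint union of a $(g,L,m)$-network on at most $2^g$ vertices and of trees with at most $g'$ vertices each. If $L\ge c_1g$ and $2^{c_1g'}\le n\le 2^m$, then $G_H(n,d/n)$ is within distance $n^{-1/4}$ of $G(n,d/n)$.*

The proof follows the second moment method of [DF16, FG20]. A given hub occurs at a given place with probability $2^{-O(g)}$, while a leg can reach about $d^L$ places. This is the only use of the assumption $d>1$.

### 2.2 Simulating weights

The *ratio* of a rooted tree is the number of its independent sets that contain the root, divided by the number that do not. *Attaching* the tree at a vertex $v$ means identifying its root with $v$. Up to a known factor, this has the same effect on $Z$ as multiplying the weight of $v$ by the ratio.

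**Lemma 2.2.** *There are constants $c_0,\Delta_0\ge 1$ and a rational $\tau\in(0,1)$ for which the following holds. For every power $A>1$ of $81$ and every integer $0\le a<A$, one can efficiently construct a rooted tree $T_{A,a}$ with at most $c_0\log A$ vertices, maximum degree at most $\Delta_0$, and ratio*
$$\lambda_A(a)=\frac{2}{1+\tau a/A}-\frac32 .$$

We need weights that are negative, very large, and specified more precisely than a tree of this size allows. We obtain them by extrapolating along curves, with $\lambda_A$ extended to real arguments.

**Lemma 2.3.** *Let $\ell\ge1$ and $J\ge2$ be integers, let $D=3\ell+6$, and let $B\ge 4(D+1)J^D/\tau$ be a power of $81$. Put $A=B^5$ and $t^*=B+1/B$. There are distributions $\pi_1,\dots,\pi_J$ on $\{0,\dots,A-1\}$ with the following property. For every real target $\lambda$ with $|\lambda|\le B^\ell$, there is a list of $B^5$ integer polynomials of degree at most $D$ such that a uniformly random member $q$ satisfies:*

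1. *For every $j\in[J]$, we have $0\le q(j)<A$, and the law of $q(j)$ is within distance $2/B$ of $\pi_j$.*
2. *Always, $|1+\tau q(t^*)/A|\ge B^{-\ell}/2$ and $|\lambda_A(q(t^*))-\lambda|\le B^{-\ell}$.*

Thus trees of size $O(\log B)$ give precision $B^{-\ell}$, and the constant in the size bound does not depend on $\ell$. Moreover, a single value $q(j)$ reveals almost nothing about the target.

Interpolation with gadgets is standard in worst case counting [Vad01]. The masking in item 1 is an integer variant of Shamir's secret sharing [Sha79]. The connection between independent sets of trees and continued fractions, which underlies Lemma 2.2, is studied in [CHP26].

### 2.3 Decoupling the network from the random graph

Open vertices of the legs have *side edges* to random vertices of the remaining graph $G_0$. Suppose that the states of these random vertices were independent. Each leg would then act as a fixed invertible $2\times2$ matrix, and three weighted vertices could turn it into any matrix we want.

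The inverse of this matrix has very large entries, so it amplifies correlations in $G_0$. We therefore need bounds on correlations of all orders, decaying exponentially with the order. We do not prove such bounds for $G_0$. We enforce them, by putting weights on a few random vertices called *anchors*. This works in every graph. We identify an independent set with its indicator vector $\sigma$.

**Lemma 2.4.** *Let $\varepsilon,\delta\in(0,1)$, let $M\ge 1$ and $K\ge2^{12}M^3\varepsilon^{-4}\delta^{-6}$ be integers, and put $P=K^2$. For every graph $G_0$ on a set $V$ of at least $2K$ vertices there is $h\in[0,2/3]^V$ with the following property.*

*With probability at least $1-4\delta$ over independent uniform anchors $p_1,\dots,p_P\in V$, the following holds for every choice of weights satisfying $|\lambda_i-e^{h(p_i)/K}|\le 1/(2P)$. Let $\nu'$ be the distribution on independent sets proportional to $\prod_i\lambda_i^{\sigma(p_i)}$. Then with probability at least $1-\delta$ over independent uniform $w_1,\dots,w_M\in V$,*
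$$\Big|\mathbb E_{\nu'}\prod_{i\in S}\big(\sigma(w_i)-h(w_i)\big)\Big|\le\varepsilon^{|S|}\qquad\text{for all }S\subseteq[M]. \tag{1}$$

The number of anchors does not depend on the size of $G_0$. Pinning lemmas [CKPZ18] and decompositions of measures into tilted or concentrated pieces [Eld20, Aus18] have a similar purpose. We get the exponential decay in (1) by choosing the tilt that maximizes a penalized free energy.

### 2.4 Tolerating the remaining errors

For each $i<j$, designate one edge of $U$ on the path that replaced the edge between $(i,j)$ and $(j,i)$. Removing the designated edges leaves $m$ trees.

An *$m$-system* $W$ assigns a $2\times2$ matrix $W_e$ with entries in $\{0,\pm1\}$ to each designated edge, and the identity matrix to every other edge. Rows and columns are indexed by $\{0,1\}$. Its value is
$$\operatorname{val}(W)=\sum_{s\in\{0,1\}^{V(U)}}\ \prod_{e=(u,v)}W_e(s_u,s_v).$$
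The identity matrices force $s$ to be constant on each tree. A system is therefore a sum over $m$ Boolean variables with pairwise interactions.

We can realize the matrices only up to inverse polynomial error. Call $W$ *stable* if $\operatorname{val}(W)\ne0$ and the following holds for every set $Y$ of edges of $U$. If the matrices on $Y$ are replaced by arbitrary matrices with entries in $[-1,1]$, then the resulting sum has absolute value at most $m^{|Y|}|\operatorname{val}(W)|$.

**Lemma 2.5.** *Given a system that is promised to be stable, determining the sign of its value is PP-hard.*

The system in the proof describes an execution of the secure multiparty protocol of [BGW88], and altered matrices correspond to corrupted parties. Using such a protocol as a combinatorial object is in the spirit of [IKOS07].

### 2.5 Proving hardness

We hide the network and the anchors in a random graph, and vary the attached trees along the curves of Lemma 2.3. Each graph on which we run the assumed circuit is close in distribution to $G(n,d/n)$. After normalization, the correct answers are values of a low degree polynomial. We recover this polynomial by list decoding, as in [Sud97, STV01]. Its value at one further point gives the sign of $\operatorname{val}(W)$.

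The order of the parameters matters. The size of the hubs determines $L$. This determines how much correlations are amplified, which determines the number of anchors. To keep the hubs from growing with the number of anchors, we use two interpolation variables, one for the network and one for the anchors. The graph $G_0$ and all data derived from it are independent of $W$, and they serve as non-uniform advice.

## 3 Additional results

The number $Z(G)$ typically has $\Theta(n)$ bits. For algorithms that rarely fail, a short prefix is already hard. The proof is in Appendix E.4.

**Theorem 3.1.** *Let $d>1$ and $\beta>0$ be constants. Suppose that polynomial size circuits approximate $Z(G)$ with relative error at most $2^{-n^\beta}$, with probability at least $1-n^{-\beta}$ over $G\sim G(n,d/n)$. Then #P has polynomial size circuits.*

For $1<d<e$, in contrast, inverse polynomial relative error is achievable in polynomial time [SSSY17].

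Our reduction is non-uniform, in particular because we do not know how to compute the vector $h$ of Lemma 2.4 efficiently. It relies on pendant trees, so it does not extend to $p=n^{\delta-1}$. It also gives no hardness for *finding* large independent sets in purely random graphs.

## A Hiding the network

We prove Lemma 2.1. Implicit constants depend only on $d$ and $\Delta$. Let $v=|V(H)|$.

An injection $\phi:V(H)\to[n]$ is a *copy* in $G$ if it maps edges to edges and the images of closed vertices have no further edges. Let $X$ be the number of copies. The distribution $G_H(n,p)$ is obtained by choosing $\phi$ uniformly and conditioning $G(n,p)$ on $\phi$ being a copy. Its likelihood ratio with respect to $G(n,p)$ is therefore $X/\mathbb EX$. By Cauchy–Schwarz it suffices to show
$$\mathbb EX^2/(\mathbb EX)^2\le1+n^{-1/2}.$$

The common vertices and edges of two injections $\phi,\psi$ define a subgraph $F$ of $H$, pulled back through $\phi$. They also define an embedding $\theta=\psi^{-1}\phi$ of $F$ into $H$. Let $v(F)$, $e(F)$ and $c(F)$ count the vertices, edges and closed vertices of $F$.

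Exactly $e(F)$ pairs are required to be edges by both injections. At most $nc(F)+v^2$ pairs are required to be non-edges by both. Two random injections give rise to a specified $(F,\theta)$ with probability at most $(n-v)^{-v(F)}$. Using $(1-p)^{-n}\le e^{2d}$, we get
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\big(1+O(v^2/n)\big)\sum_{(F,\theta)}w(F),\qquad w(F)=n^{e(F)-v(F)}\,d^{-e(F)}\,e^{2dc(F)}.$$
The weight $w$ is multiplicative over components. So the sum is at most $e^S$, where $S$ is the same sum restricted to connected nonempty $F$. We show that $S\le2^{O(g')}/n$, which proves the lemma for large $c_1$.

**Overlaps involving a tree component.** Suppose that $F$ or $\theta(F)$ lies outside the network. Then $F$ is a tree with at most $g'$ vertices, and $w(F)\le e^{2dg'}/n$. Since degrees are bounded, there are at most $v^22^{O(g')}$ such pairs. They contribute $2^{O(g')}/n$.

**Overlaps within the network.** Suppose that $F$ meets $r$ hubs and contains $f$ whole legs. If $r=0$, then $F$ is a path, and there are at most $2^{2g}$ choices for it. Otherwise $F$ is determined by the $r$ hubs, its intersection with each of them, and how far it extends from each of the at most $3r$ ends of legs at these hubs. This gives $2^{O(gr)}$ choices.

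Since $g\le L$, the graph $F$ has at most $(4r+1)L$ edges. Hence the connected graph $\theta(F)$ meets at most $4r+2$ hubs. To specify $\theta$, choose the image of a root and extend along a spanning tree of $F$. At each vertex there are at most $\Delta!$ ways to continue. There is at most one way at a non-root vertex whose image is interior to a leg. So there are $2^{O(g(r+1))}$ embeddings.

Also $c(F)\le gr$. Consequently there is $\Theta=2^{O(g)}$ such that the sum of $e^{2dc(F)}$ over pairs $(F,\theta)$ with a given $r$ is at most $\Theta^{r+1}$. Choose $c_1$ so that $d^L\ge8\Theta$.

If $F$ is a tree, then $e(F)-v(F)=-1$ and $e(F)\ge L\max(r-1,0)$. These pairs contribute $O(\Theta^2/n)$.

Otherwise the hubs and whole legs of $F$ form a connected subgraph of $U$ that contains a cycle, so $f\ge r\ge m$. As hubs are trees, $e(F)-v(F)\le f-r$. Removing leaves from this subgraph of $U$ preserves $f-r$. The process ends with a union of entire subdivided edges, of which there are at most $f/m$. Hence $f-r\le f/m$. Since $n\le2^m$,
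$$n^{e(F)-v(F)}d^{-e(F)}\le(2d^{-L})^f\le(4\Theta)^{-r}.$$
These pairs contribute at most $\sum_{r\ge m}\Theta4^{-r}=O(\Theta/n)$. ∎

## B Weights

### B.1 Proof of Lemma 2.2

A single vertex has ratio 1. Identifying the roots of two trees multiplies their ratios. Adding a new root above a tree of ratio $x$ gives ratio $1/(1+x)$.

From ratio $1/j$ we thus obtain $j/(j+1)$, and by multiplication $1/(j+1)$. By induction and telescoping products, every rational $w\in(0,1]$ is a ratio. So for each fixed such $w$, the map
$$r_w(x)=\frac{w}{1+x}$$
can be applied to the ratio of a tree by adding a constant number of vertices.

Writing $s=1+x$, we have
$$r_{w_1}\circ r_{w_2}\circ r_{w_3}(x)=\frac{\alpha s+\beta}{\gamma s+1},\qquad(\alpha,\beta,\gamma)=\Big(\frac{w_1}{w_3},\ w_1,\ \frac{1+w_2}{w_3}\Big).$$
Conversely, $(w_1,w_2,w_3)=(\beta,\ \gamma\beta/\alpha-1,\ \beta/\alpha)$. Put $r=r_{3/4}$. By continuity, every rational Möbius map sufficiently close to $r\circ r\circ r$ is a composition of three maps $r_w$ with rational $w\in(0,1)$.

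Let $\psi(y)=2/(1+y)-3/2$. Direct substitution gives $r(\psi(y))=\psi(-y/3)$. For $i=0,\dots,80$, define a Möbius map $g_i$ by
$$g_i(\psi(y))=\psi(-y/27+\tau i/81).$$
As $\tau\to0$, these maps tend to $r\circ r\circ r$. Fix a rational $\tau\in(0,1)$ so small that all of them are compositions as above. Then
$$g_i\circ r(\psi(y))=\psi\big((y+\tau i)/81\big).$$

Start with a single edge, whose ratio is $1/2=\psi(0)$. Apply $g_i\circ r$ for each of the $\log_{81}A$ base 81 digits $i$ of $a$, least significant first. The final ratio is $\psi(\tau a/A)=\lambda_A(a)$. Only finitely many maps $r_w$ are used, which gives the bounds on size and degree. ∎

### B.2 Proof of Lemma 2.3

**Approximating the target.** Put $X=B^\ell$. Move $\lambda$ by at most $1/(2X)$ to a number $\hat\lambda$ with $|\hat\lambda+3/2|\ge1/(2X)$. Let
$$y=\frac{2}{\hat\lambda+3/2},\qquad x=\frac{A(y-1)}{\tau}.$$
Then $\lambda_A(x)=\hat\lambda$. Also $1/X\le|y|\le4X$ and $|x|\le B^{\ell+6}/2$.

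Choose $z$ uniformly from $B^3$ consecutive integers, all within $B^3$ of $B^Dx$. Then $|z|\le B^{2D}$. The number $y'=1+\tau zB^{-D}/A$ satisfies
$$|y'-y|\le B^{-D-2}\le\frac1{8X^3}.$$
Hence $|y'|\ge1/(2X)$ and $|2/y'-2/y|\le1/(2X)$. So item 2 holds for every polynomial $q$ with $q(t^*)=z/B^D$.

**The polynomial.** Let $u=B^2+1$, so that $t^*=u/B$. Since $B$ is invertible modulo $u$, we can successively choose $a_0,\dots,a_{D-1}\in\{0,\dots,B^2\}$ so that $u^{k+1}$ divides $z-\sum_{i\le k}a_iu^iB^{D-i}$ for each $k<D$. Thus
$$z=\sum_{i=0}^Da_iu^iB^{D-i}$$
for an integer $a_D$ with $|a_D|\le1+B^2\sum_{k\ge1}(B/u)^k\le B^2$.

Let $q_z(t)=\sum_ia_it^i$. Choose an independent uniform integer $r\in[B^2,2B^2)$, and put
$$q(t)=q_z(t)+(u-Bt)\,r.$$
Then $q(t^*)=z/B^D$. There are $B^5$ choices of $(z,r)$, and they form the list.

**Its values.** Fix $j\in[J]$ and let $w=u-Bj$. Then $B^2/2\le w\le B^2$, and $w$ is coprime to $B$. We have $|q_z(j)|\le(D+1)B^2J^D\le B^3/4$. So we can write $q_z(j)=\rho+wk$ with $0\le\rho<w$ and $|k|\le B$.

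Since $Bj\equiv u\pmod w$, we have $B^D\rho\equiv z\pmod w$. Therefore $\rho$ is within distance $1/B$ of uniform. Given $z$, the integer $k+r$ is within distance $1/B$ of uniform on $[B^2,2B^2)$.

Hence $q(j)=\rho+w(k+r)$ is within distance $2/B$ of the uniform distribution on the integers in $[wB^2,2wB^2)$. We take this distribution as $\pi_j$. Finally, $0\le q(j)\le3B^4<A$. ∎

## C Decoupling

We prove Lemma 2.4. Use the inner product $\langle x,y\rangle=|V|^{-1}\sum_wx(w)y(w)$ and its norm. Let $\mu$ be the uniform distribution on independent sets of $G_0$.

**A concentrated tilt.** The function
$$\Psi(h)=\ln\mathbb E_\mu e^{K\langle\sigma,h\rangle}-\frac K2\|h\|^2$$
tends to $-\infty$ as $\|h\|\to\infty$. Let $h$ be a global maximizer, and let $\nu(\sigma)\propto\mu(\sigma)e^{K\langle\sigma,h\rangle}$.

Stationarity gives $h=\mathbb E_\nu\sigma\in[0,1]^V$. Under $\nu$, each vertex $w$ has weight $e^{Kh(w)/|V|}\le2$, so it is occupied with probability at most $2/3$. Thus $h\in[0,2/3]^V$.

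For every $y$, the inequality $\Psi(h+y)\le\Psi(h)$ reads
$$\mathbb E_\nu e^{K\langle\sigma-h,y\rangle}\le e^{K\|y\|^2/2}.$$
Let $R=\langle\sigma-h,\sigma'-h\rangle$, where $\sigma,\sigma'$ are independent samples from $\nu$. Condition on $\sigma'$ and take $y=(t/K)(\sigma'-h)$. As $\|\sigma'-h\|\le1$, we obtain $\mathbb Ee^{tR}\le e^{t^2/(2K)}$ for all real $t$. Hence $\Pr[|R|>x]\le2e^{-Kx^2/2}$, and for integers $s\ge1$,
$$\mathbb E_{\nu\otimes\nu}R^{2s}\le2\,s!\,(2/K)^s\le(4s/K)^s.$$

**Moving the tilt to the anchors.** Put
$$X(\sigma)=\frac1K\sum_{i=1}^Ph(p_i)\sigma(p_i)-K\langle\sigma,h\rangle .$$
For fixed $\sigma$, this is a sum of $K^2$ independent centered variables, each ranging in an interval of length at most $1/K$. Hoeffding's lemma gives $\mathbb Ee^{\pm2X(\sigma)}\le e^{1/2}$. By Markov's inequality, with probability at least $1-4\delta$ over the anchors, both $\mathbb E_\nu e^{2X}$ and $\mathbb E_\nu e^{-2X}$ are at most $1/\delta$. Fix such anchors.

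Replacing the weights $e^{h(p_i)/K}$ by the weights $\lambda_i$ changes the weight of each independent set by a factor in $[1/2,2]$. So the density $\rho=\nu'/\nu$ is at most $4e^X/\mathbb E_\nu e^X$. By Jensen's inequality,
$$\mathbb E_\nu\rho^2\le16\,\mathbb E_\nu e^{2X}\,\mathbb E_\nu e^{-2X}\le16/\delta^2.$$

**The correlations.** Let $|S|=s\ge1$. Expand the square using two independent samples, and then apply Cauchy–Schwarz:
$$\mathbb E_{w}\Big(\mathbb E_{\nu'}\prod_{i\in S}(\sigma(w_i)-h(w_i))\Big)^2=\mathbb E_{\nu'\otimes\nu'}R^s\le\frac{16}{\delta^2}\Big(\frac{4M}K\Big)^{s/2}.$$
By Markov's inequality and a union bound, (1) fails with probability at most
$$\frac{16}{\delta^2}\sum_{s\ge1}\Big(\frac{2M^{3/2}}{\varepsilon^2\sqrt K}\Big)^s\le\frac{16}{\delta^2}\sum_{s\ge1}\Big(\frac{\delta^3}{32}\Big)^s\le\delta.\qquad∎$$

## D Stable systems

We prove Lemma 2.5 using the following theorem. A full proof is in [AL17]. The broadcast channel used there can be implemented by deterministic Byzantine agreement [GM98].

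**Theorem D.1 ([BGW88]).** *Let a Boolean circuit map the inputs of $k$ parties to one output for each party. One can construct in polynomial time a synchronous protocol over private channels, using unbiased coins and time polynomial in $k$ and the circuit size, that computes this map with perfect security against fewer than $k/3$ malicious parties.*

*That is, for every adversary controlling such a set of parties there is an ideal adversary with the following property. The ideal adversary only submits inputs for these parties and receives their outputs. For all inputs, the joint law of the adversary's output and the honest parties' outputs is the same in the real and the ideal execution.*

For a circuit $f:\{0,1\}^s\to\{0,1\}$, let $\operatorname{gap}(f)=\mathbb E_x(-1)^{f(x)}$. Determining its sign, under the promise that it is nonzero, is PP-hard. Under this promise $|\operatorname{gap}(f)|\ge2^{-s}$. We may assume that $s$ is large.

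**The protocol.** Take $k=3s+1$ parties, each with a uniformly random input of $s+k-1$ bits. Write the XOR of their inputs as $(x,r_1,\dots,r_{k-1})$, with $x\in\{0,1\}^s$. Party $j<k$ is to receive $r_j$, and party $k$ is to receive $f(x)\oplus r_1\oplus\dots\oplus r_{k-1}$. The XOR of all outputs is $f(x)$, while every proper subset of the outputs is independent of $x$.

Unroll the protocol of Theorem D.1 into a Boolean circuit of fan-in and fan-out at most 2. Each gate belongs to a party, and wires between different parties carry messages. All randomness, including the inputs, comes from $\rho$ coin gates. Each party has one output gate.

For a gate $\gamma$, define a function $\varphi_\gamma$ of its at most three wires. It is 1 for a coin gate, and otherwise it is the indicator that the gate is evaluated correctly. For an output gate with value $o$, multiply it by $(-1)^o$. Summing over the values of all wires,
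$$\sum\prod_\gamma\varphi_\gamma=2^\rho\operatorname{gap}(f).$$

**The system.** Take one variable for the outgoing wire of each gate. For each gate $\gamma$, add one auxiliary variable for each assignment $\alpha$ to its wires, and one extra auxiliary variable. Impose the following rules.

- No two auxiliary variables of $\gamma$ are both 1.
- If the variable of $\alpha$ is 1, then each wire of $\gamma$ agrees with $\alpha$, and the term is multiplied by $\varphi_\gamma(\alpha)$.
- If the extra variable is 1, then the term is multiplied by $-1$.

These rules are expressed by pairwise matrices with entries in $\{0,\pm1\}$. Each factor that depends on one auxiliary variable is absorbed into a matrix of the same gate. All other pairs get the all-ones matrix.

Summing over the auxiliary variables of $\gamma$ gives $1+\varphi_\gamma-1=\varphi_\gamma$. We have thus constructed an $m$-system $W$, with $m\ge s$ and
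$$\operatorname{val}(W)=2^\rho\operatorname{gap}(f).$$

**Stability.** Replace the matrices on a nonempty set $Y$ of edges of $U$. Call a variable *touched* if its tree contains an endpoint of an edge of $Y$. Call a gate *damaged* if one of its wires or auxiliary variables is touched. At most $2|Y|$ variables are touched, so at most $6|Y|$ gates are damaged.

Fix the states of all vertices in the trees of the variables of damaged gates. Only $2^{O(|Y|)}$ such fixings respect the identity matrices outside $Y$. Under a fixing, the replaced matrices and the matrices of damaged gates contribute a constant of absolute value at most 1. Summing over the auxiliary variables of the undamaged gates leaves
$$\Sigma=\sum\prod_{\gamma\text{ undamaged}}\varphi_\gamma ,$$
where the sum is over the wires that have not been fixed.

Consider the execution in which each damaged gate outputs its fixed value. (A touched wire appears in no undamaged gate, and may be given any value.) Let $\chi_0$ indicate that the wires from undamaged gates to damaged gates carry their fixed values. Then
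$$\Sigma=2^{\rho'}\,\mathbb E\Big[\chi_0\prod_{\text{undamaged output gates}}(-1)^{o}\Big],$$
where $\rho'\le\rho$ is the number of undamaged coin gates.

If more than $s$ gates are damaged, then $s<6|Y|$, and so $|\Sigma|\le2^\rho\le2^{6|Y|}|\operatorname{val}(W)|$.

Otherwise, regard the owners of the damaged gates as corrupted. There are fewer than $k/3$ of them, and the execution is an attack by these parties. They can compute $\chi_0$ and the signs of their own undamaged output gates. Let the adversary output the product $\chi\in\{0,\pm1\}$ of these quantities.

The expectation above is $\mathbb E[\chi(-1)^{b}]$, where $b$ is the XOR of the honest outputs. By Theorem D.1, it has the same value in an ideal execution. There $b=f(x)\oplus b'$, where $b'$ is the XOR of the outputs handed to the ideal adversary. The honest inputs are uniform, so $x$ is uniform and independent of $(\chi,b')$. The expectation therefore equals
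$$\operatorname{gap}(f)\cdot\mathbb E[\chi(-1)^{b'}],$$
which gives $|\Sigma|\le|\operatorname{val}(W)|$.

Summing over the fixings, the altered value is at most $2^{O(|Y|)}|\operatorname{val}(W)|\le m^{|Y|}|\operatorname{val}(W)|$ in absolute value. ∎

## E Hardness

Every #P function can be computed with a PP oracle by binary search. By Lemma 2.5, it therefore suffices to construct, for all large $m$, polynomial size circuits that determine the sign of the value of every stable $m$-system.

### E.1 Parameters and notation

The *skeleton* is obtained from $U$ by replacing each edge $e=(u,v)$ with a path
$$u,\ x_e,\ y_e,\ z_e,\ o_1,\dots,o_{L-1},\ v.$$
The vertices $o_i$ are open and the others are closed. The $N\le6m^3$ vertices $x_e,y_e,z_e$ are the *inner sites*. A *site* is an inner site or an anchor.

Choose parameters in the following order. For $i=1,2$, the values $D_i,B_i,A_i,t_i^*$ are those of Lemma 2.3 for $(\ell_i,J_i)$, with $B_i$ as small as allowed.

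1. Let $\ell_1$ be a constant depending only on $d$, to be fixed in Lemma E.1. Put $J_1=m^6D_1N$.
2. Put $g=\lceil1+9c_0\log A_1\rceil$ and $L=\lceil c_1g\rceil$, where $c_1$ comes from Lemma 2.1 with $\Delta=\Delta_0+2$. Then $L=O(\log B_1)$, with a constant that **does not depend on $\ell_1$**.
3. Put $M=2m^3\lceil6dL\rceil$, $\varepsilon=B_1^{-\ell_1}$, $\delta=m^{-2}$, $K=2^{12}M^3\varepsilon^{-4}\delta^{-6}$ and $P=K^2$.
4. Put $\ell_2=1$, $J_2=m^6D_2P$ and $g'=\lceil1+9c_0\log A_2\rceil$.
5. Put $n=m^C$, where $C$ is any integer constant large enough that $n\ge2^{c_1g'}$.

The parameters in steps 1–4 are bounded by polynomials in $m$ that do not depend on $C$. Note that $B_i\ge J_i^9$ and $n\ge B_2^{45}$. For large $m$ we also have $M\le B_1\le P$ and $n\le2^m$.

Reserve $\lfloor c_0\log A_1\rfloor$ vertices for the tree of each inner site, and $\lfloor c_0\log A_2\rfloor$ for that of each anchor. Let $n_0$ be $n$ minus the number of skeleton vertices and reserved vertices. A random *background* $\omega$ consists of the following.

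- A graph $G_0\sim G(n_0,p)$, with its vector $h$ from Lemma 2.4.
- Independent uniform anchors $p_1,\dots,p_P$ in $G_0$.
- For each anchor, an independent random polynomial $q'_i$ from Lemma 2.3, with parameters $(\ell_2,J_2)$ and target $e^{h(p_i)/K}$.
- For each open skeleton vertex, an independent $\mathrm{Bin}(n_0,p)$ number of side edges. Their other ends are taken in order from a sequence $w_1,w_2,\dots$ of independent uniform vertices of $G_0$. Repeated edges are merged.
- A uniformly random labeling of all the vertices by $[n]$.

Let $G^\circ$ consist of the skeleton, $G_0$ and the side edges. For $a\in\{0,\dots,A_1-1\}^N$ and $b\in\{0,\dots,A_2-1\}^P$, obtain $G(a,b)$ by attaching the trees $T_{A_1,a_i}$ and $T_{A_2,b_i}$ at the corresponding sites. Unused reserved vertices remain isolated.

**The queries look random.** Fix $(a,b)$. The skeleton with its trees is a $(g,L,m)$-network on at most $B_1\le2^g$ vertices. The hub of $u$ consists of $u$ and the trees at the inner sites of its outgoing edges. Add the anchor trees, in which only the roots are open, and the isolated vertices, which are closed. The resulting marked graph $H$ has at most $B_2$ vertices and satisfies the hypotheses of Lemma 2.1.

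The law of $G(a,b)$ differs from $G_H(n,p)$ in two respects. Vertices of $G_0$ are sampled with replacement, and there are no random edges between open skeleton vertices. These account for distance $O(B_2^2/n)$. So $G(a,b)$ is within distance $2n^{-1/4}$ of $G(n,p)$.

Now fix $j'\in[J_2]$. Conditioned on everything in $\omega$ other than $q'$, the vector $q'(j')$ is within distance $2P/B_2$ of a fixed distribution. Hence, whenever $a$ is independent of $\omega$,
$$G(a,q'(j'))\text{ is within distance }4P/B_2\text{ of }G(n,p). \tag{2}$$

**The polynomial.** Give the sites the weights $\lambda_{A_1}(a_i)$ and $\lambda_{A_2}(b_i)$, multiplying weights if anchors coincide. Put
$$\Phi(a,b)=Z(G^\circ,\lambda)\prod_{i=1}^N\Big(1+\frac{\tau a_i}{A_1}\Big)\prod_{i=1}^P\Big(1+\frac{\tau b_i}{A_2}\Big).$$
By the formula for $\lambda_A$, this is a polynomial with rational coefficients and degree at most 1 in each variable. At the integer points above, it equals $Z(G(a,b))$ times a positive rational that is efficiently computable from $(a,b)$.

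**Good backgrounds.** Let $\lambda_i=\lambda_{A_2}(q'_i(t_2^*))$ be the *anchor weights*. They are within $1/B_2\le1/(2P)$ of their targets. Let $Z_0>0$ be the weighted count of independent sets of $G_0$ with these weights, and let $\nu'$ be the corresponding distribution.

Call $\omega$ *good* if (1) holds and every leg has at most $\lceil6dL\rceil$ side edges. In that case there are at most $M$ side edges in total. By Lemma 2.4 and a Chernoff bound, $\omega$ fails to be good with probability at most
$$5\delta+2m^3\,2^{-6dL}=O(m^{-2}).$$

### E.2 Simulating a stable system

**Lemma E.1.** *There is a constant $\ell_1$, depending only on $d$, for which every good background has the following property. For each edge $e$ of $U$ and each possible matrix $W_e$, there are targets for $x_e,y_e,z_e$ and a nonzero scalar $\kappa_e$, all of absolute value at most $B_1^{\ell_1}$. If $W$ is stable, the inner sites have weights within $\varepsilon$ of their targets, and the anchors have the anchor weights, then*
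$$\frac{Z(G^\circ,\lambda)}{Z_0}\prod_e\kappa_e=(1+o(1))\operatorname{val}(W).$$

*Proof.* Let
$$\Gamma=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\Lambda(x)=\begin{pmatrix}1&0\\0&x\end{pmatrix},$$
$$\Pi(x,y,z)=\Lambda(x)\,\Gamma\,\Lambda(y)\,\Gamma\,\Lambda(z)=\begin{pmatrix}1+y&z\\x&xz\end{pmatrix}.$$

Introduce a variable $\xi_i$ for each side edge, counted before merging. For the $k$th open vertex of leg $e$, let $\alpha_k$ be the product of $1-\xi_i$ over its side edges. Put
$$T_e(\xi)=\Gamma\Lambda(\alpha_1)\Gamma\cdots\Lambda(\alpha_{L-1})\Gamma.$$
Let $\Pi_e$ be $\Pi$ evaluated at the weights of $x_e,y_e,z_e$. Condition on the independent set $\sigma$ in $G_0$, set $\xi_i=\sigma(w_i)$, and sum along the paths. This gives
$$\frac{Z(G^\circ,\lambda)}{Z_0}=\mathbb E_{\nu'}\sum_{s\in\{0,1\}^{V(U)}}\ \prod_{e=(u,v)}\big(\Gamma\Pi_eT_e(\xi)\big)(s_u,s_v). \tag{3}$$

Expand
$$T_e(\xi)=\sum_ST_{e,S}\prod_{i\in S}(\xi_i-h(w_i)),$$
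where $S$ ranges over sets of side edges of leg $e$. Each entry of $T_e(\xi)$ is a sum of at most $2^L$ products of distinct factors $1-\xi_i$. So the entries of every $T_{e,S}$ are at most $2^L$ in absolute value. Moreover,
$$|\det T_{e,\emptyset}|=\prod_{i\text{ on leg }e}(1-h(w_i))\ge3^{-\lceil6dL\rceil}.$$

Hence there is an integer $c_2\ge1$, independent of $\ell_1$, such that $X=B_1^{c_2}$ bounds the entries of all the matrices $T_{e,S}$ and $\Gamma^{-1}W_eT_{e,\emptyset}^{-1}$. Fix $\ell_1=9c_2$, so that $\varepsilon=X^{-9}$.

**The targets.** Round each entry of $\Gamma^{-1}W_eT_{e,\emptyset}^{-1}$ to a nearest nonzero multiple of $X^{-2}$, and call the result $Q$. Take
$$x=\frac{Q_{11}}{Q_{01}},\qquad y=\frac{Q_{00}Q_{11}}{Q_{01}Q_{10}}-1,\qquad z=\frac{Q_{11}}{Q_{10}},\qquad\kappa_e=\frac{Q_{01}Q_{10}}{Q_{11}}.$$
Then $\kappa_e\Pi(x,y,z)=Q$. Also $|x|,|z|\le2X^3$, $|y|\le5X^6$ and $|\kappa_e|\le4X^4$.

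Changing $x,y,z$ by at most $\varepsilon$ changes the entries of $\kappa_e\Pi$ by $O(X^7\varepsilon)=O(X^{-2})$. Therefore
$$\kappa_e\Gamma\Pi_eT_e(\xi)=W_e+\sum_SC_{e,S}\prod_{i\in S}(\xi_i-h(w_i)),$$
where the entries of $C_{e,\emptyset}$ are $O(1/X)$, and those of the other $C_{e,S}$ are $O(X^2)$.

**The error.** Multiply (3) by $\prod_e\kappa_e$, substitute the last formula, and expand. Choosing $W_e$ on every edge gives $\operatorname{val}(W)$.

Every other term chooses matrices $C_{e,S_e}$ on a nonempty set $Y$ of edges. The sets $S_e$ are disjoint. By (1) and stability, the term has absolute value at most
$$|\operatorname{val}(W)|\prod_{e\in Y}m\,\|C_{e,S_e}\|_{\max}\,\varepsilon^{|S_e|}.$$
Since $M\le X$, for each edge $e$ we have
$$\sum_S\|C_{e,S}\|_{\max}\,\varepsilon^{|S|}\le O(1/X)+O(X^2)\big((1+\varepsilon)^M-1\big)=O(1/X).$$
The total relative error is thus at most $(1+O(m/X))^{2m^3}-1$. This is $o(1)$, because $X\ge B_1\ge m^{54}$. ∎

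### E.3 Proof of Theorem 1.1

We use a bivariate form of Sudan's list decoder.

**Lemma E.2.** *Let $k_1,k_2\ge1$ and $J_i=m^6k_i$. Given a table of rationals indexed by $[J_1]\times[J_2]$, one can compute in polynomial time a list of at most $m^4$ polynomials over $\mathbb Q$, of degrees at most $k_1$ and $k_2$ in the two variables. The list contains every such polynomial that agrees with the table on more than a $4/m^2$ fraction of its entries.*

*Proof.* By linear algebra, find a nonzero $Q(t,t',z)$, of degrees at most $m^4k_1$, $m^4k_2$ and $m^4$, that vanishes at every triple $(j,j',\text{entry at }(j,j'))$. It exists because it has more than $J_1J_2$ coefficients.

Let $F$ have degrees at most $k_1,k_2$. Then $Q(t,t',F(t,t'))$ has degrees at most $2m^4k_1$ and $2m^4k_2$. If this polynomial is nonzero, it vanishes on at most a $4/m^2$ fraction of the grid. So if $F$ has larger agreement with the table, then $z-F$ divides $Q$.

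There are at most $m^4$ factors of this form. They can be found because polynomials over $\mathbb Q$ in a fixed number of variables can be factored in polynomial time [Kal85]. ∎

Set $c=1/C$. Suppose that a polynomial size circuit ALG computes $Z$ on $G(n,p)$ with probability at least $n^{-c}=1/m$.

**Fixing the background.** A *probe* is a triple $(j,a,j')$. Here $(j,j')$ is uniform in $[J_1]\times[J_2]$. Given $j$, the coordinates of $a$ are independent samples from the distribution $\pi_j$ of Lemma 2.3, with parameters $(\ell_1,J_1)$. The probe is *answered* if ALG is correct on $G(a,q'(j'))$.

Take an independent random background and probe. By (2), the probability that the background is good and the probe is answered is at least $1/m-O(m^{-2})$. So we can fix a good background for which a random probe is answered with probability at least $1/(2m)$.

The advice contains the labeled graph $G^\circ$ with its sites and reserved vertices, and the polynomials $q'$. For every edge $e$ and each of the at most 81 choices of $W_e$, it also contains the sign of $\kappa_e$ and the three lists that Lemma 2.3 gives for the targets of Lemma E.1. All of this has polynomial size.

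**One trial.** A trial receives a stable system $W$, a random probe $(j,a,j')$, and the true value $\Phi(a,q'(j'))$. It proceeds as follows.

1. For each inner site $i$, take the list that corresponds to $W$. Choose $q_i$ uniformly among its members with $q_i(j)=a_i$. Abstain if there is none.
2. Run ALG on $G(q(t),q'(t'))$ for all $(t,t')\in[J_1]\times[J_2]$. After normalization, this gives a table of guesses for the polynomial
$$F(t,t')=\Phi(q(t),q'(t')),$$
whose degrees are at most $D_1N$ and $D_2P$.
3. Apply Lemma E.2. Abstain unless exactly one candidate takes the given true value at $(j,j')$.
4. Treat this candidate as $F$, and evaluate it at $(t_1^*,t_2^*)$. Divide by the two products in the definition of $\Phi$, which are nonzero by Lemma 2.3. Output the sign of the result times the sign of $\prod_e\kappa_e$.

If the selected candidate is $F$, then the output is the sign of $\operatorname{val}(W)$, by item 2 of Lemma 2.3 and Lemma E.1.

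**Analysis of a trial.** Consider a second experiment. In it the $q_i$ are drawn uniformly from their lists, independently of $(j,j')$, and then $a$ is set to $q(j)$. The two experiments differ only in the law of $a$ given $j$. So their distance is at most $2N/B_1=O(m^{-2})$.

In the second experiment, the expected fraction of correct table entries equals the probability that the probe is answered. This is at least $1/(3m)$. Hence with probability at least $1/(6m)$, the fraction is at least $1/(6m)>4/m^2$, and $F$ is among the candidates.

The candidates and $F$ depend only on $q$, so they are independent of $(j,j')$. A candidate other than $F$ agrees with $F$ on at most a $2/m^6$ fraction of the grid. Thus the probability that some such candidate passes the test in step 3 is at most $2/m^2$.

Returning to the actual trial, it outputs the correct sign with probability at least $1/(7m)$, and the wrong sign with probability $O(m^{-2})$.

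**Amplification.** Run $m^4$ independent trials, and take the majority among those that do not abstain. By Chernoff bounds, the error probability is $e^{-\Omega(m^3)}$.

The randomness can be chosen independently of $W$. It consists of the probes and of random orderings of the list indices, with step 1 taking the first suitable member of each list. There are at most $81^{m^2}$ systems, so one choice of the randomness works for all stable systems.

Add this choice to the advice, together with the true values of its probes. These values do not depend on $W$ and have polynomially many bits. We obtain a polynomial size circuit for the sign of the value of every stable $m$-system. ∎

### E.4 Proof of Theorem 3.1

Use the same construction, and say that ALG *fails* if its relative error exceeds $2^{-n^\beta}$. Take $C$ large enough that $n^{-\beta}\le1/B_2$.

Fix $(j,j')$, and let $a\sim\pi_j^N$ be independent of $\omega$. By (2), ALG fails on $G(a,q'(j'))$ with probability at most $5P/B_2$. Since $J_1J_2P/B_2=o(1)$, we can fix a good background for which
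$$\sum_{j,j'}\ \Pr_{a\sim\pi_j^N}\big[\text{ALG fails on }G(a,q'(j'))\big]=o(1).$$

Given a stable $W$, draw the polynomials $q_i$ uniformly from their lists. For each $j$, replacing $a$ by $q(j)$ changes the probability of a failure in row $j$ of the grid by at most $2N/B_1$. Since $J_1N/B_1=o(1)$, with probability $1-o(1)$ ALG fails nowhere on the grid. Estimate $F(t_1^*,t_2^*)$ from its answers by Lagrange interpolation.

There is a polynomial $R=R(m)$, independent of $C$, that satisfies the following three bounds.

- On the grid, $|F|\le2^RZ_0$. Indeed, tree ratios lie in $(0,1]$, the skeleton has polynomial size in $m$, and $Z_0\ge Z(G_0)/2$.
- The absolute values of the Lagrange coefficients at $(t_1^*,t_2^*)$ sum to at most $2^R$.
- We have $|F(t_1^*,t_2^*)|\ge2^{-R}Z_0$. This follows from Lemma E.1, item 2 of Lemma 2.3, and $|\operatorname{val}(W)|\ge1$.

Increase $C$ so that $n^\beta>3R$. The interpolation error is then smaller than $|F(t_1^*,t_2^*)|$, so the estimate has the correct sign. As in step 4 above, this gives the sign of $\operatorname{val}(W)$. Taking the majority of $m^4$ repetitions and fixing the randomness completes the proof. ∎
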